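\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Finite-time stability and instability of coupled stochastic systems:
a sharp exponent criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, apart from a borderline case, when finite-time stability in
probability survives couplings of linear growth between finitely many subsystems of
fractional-power type. Each subsystem is described by two exponents, its time scale and the
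degree of a power-like Lyapunov function. A finite recursion classifies these exponents.
First, if the Lyapunov functions are dissipative and the exponents are subcritical, the
coupled system is locally finite-time stable for all drift and diffusion couplings of linear
growth, however large their constants. Second, if the subsystems have exact stability indices
and these are supercritical, an arbitrarily weak adapted noise coupling destroys stability in
probability. For radial subsystems of dimension at least three, a fixed linear noise does so.
Finally, for every $\epsilon\ne0$ the system
$dx_1=|x_1|^{2/3}dW_1+\epsilon x_2dW_2$, $dx_2=-\sgn(x_2)|x_2|^\nu dt+\epsilon x_1dW_3$
is locally finite-time stable if $0<\nu<3/4$ and unstable if $3/4<\nu<1$, although it is
finite-time stable in both ranges when $\epsilon=0$.
\end{abstract}

\noindent\emph{Keywords.} Stochastic nonlinear systems; finite-time stability; finite-time
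instability; interconnection; robustness; stability index.

\section{Introduction}

A system that comes to rest in finite time needs non-Lipschitz terms, usually fractional
powers of the state. Near the origin these dominate every linear term, so one expects
perturbations of linear growth to be harmless. The deterministic theory supports this
expectation \cite{BB,Ros}. For instance, $\dot x_i=-\sgn(x_i)|x_i|^{\nu_i}+O(|x|)$ is locally
finite-time stable for all $\nu_i\in(0,1)$, as the function $\sum_i|x_i|$ shows.

For It\^o systems, Lyapunov criteria based on $\cL V\le-cV^\kappa$ go back to \cite{CJ,YKMY}.
They were weakened in \cite{YYK19,YYK21}. Homogeneous systems were treated in \cite{YKM} and
systems with inverse dynamics in \cite{ZLL}. Robustness of asymptotic stability was studied
recently in \cite{MNGPT}. Zhang and Yao \cite{ZY} sought weaker hypotheses for both
finite-time stability and finite-time instability. Their Example 2 consists of two scalar
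equations with fractional drifts, each driven by a noise of linear growth in the other
variable. Their two kinds of hypotheses remain far apart, since the instability theorem
requires an identity $\cL V=\mu(t)V$. This raises the question of \emph{matching} stability
and instability conditions for systems of that shape.

We answer this question for any number of subsystems, and the deterministic expectation turns
out to be false. Let subsystem $i$ at height $r$ evolve on the time scale $r^{\tau_i}$, and
suppose it has a stability index $\alpha_i>\tau_i$ (Definition~\ref{d:index}). A finite
recursion (Definition~\ref{d:rec}) computes numbers $\phi_1,\phi_2,\dots$ from these data. If
all of them exceed $1$, local finite-time stability survives every coupling of linear growth.
If the first one that does not exceed $1$ is less than $1$, an arbitrarily weak adapted
coupling makes the origin unstable. For two subsystems with $\tau_1\ge\tau_2$ the two cases
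are
\begin{equation}\label{two}
\tau_2>\frac{2\tau_1(2+\tau_1-2\alpha_1)}{4-\tau_1^2}
\end{equation}
and the reverse strict inequality. For three subsystems, every pair can be robust while the
triple is not. Equality cases are not decided. Instability requires an index below $2$, so it
does not appear when all subsystems have quadratic Lyapunov functions.

The mechanism is a feedback of rare events. A slow subsystem keeps restarting a fast one.
Among the many resulting excursions, one is large enough to push the slow subsystem above its
former height. Accumulation of small excursions is a known source of non-uniqueness for
stochastic heat equations \cite{BMP}. Related non-uniqueness results with H\"older noise are
\cite{GLMNS} for second-order equations and \cite{BNP} for McKean--Vlasov equations. The
stability index comes from the theory of moment Lyapunov exponents \cite{Arn,AK}. To our
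knowledge, the recursion and the thresholds it gives are new.

Section 2 fixes the setting. Sections 3 and 4 prove the stability and instability theorems.
Section 5 treats a planar example with linear noise, and Section 6 lists what remains open.

\medskip\noindent\textbf{Notations:} $|\cdot|$ is the Euclidean or Frobenius norm. For
$x=(x_1,\dots,x_N)$ we put $\|x\|=\max_i|x_i|$. The \emph{energy} of a solution on a time
interval is $\cE(\sigma,\theta)=\int_\sigma^\theta\|x(t)\|^2dt$. Lebesgue measure is
$\operatorname{Leb}$. Positive constants $c,C$ may change from line to line, and never depend
on the particular solution.

\section{Preliminaries}

We study $N$ blocks $x_i\in\mathbb R^{n_i}$ governed, for $t\ge t_0$, by
\begin{equation}\label{sys}
dx_i=[f_i(t,x_i)+\hat f_i(t)]dt+[g_i(t,x_i)+\hat g_i(t)]dW .
\end{equation}
The Wiener process $W$ may have components that enter none of the $g_i$. The functions
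$f_i,g_i$ are continuous and vanish at $x_i=0$. Throughout, there are exponents
$2>\tau_1\ge\dots\ge\tau_N>0$ such that
\begin{equation}\label{scale}
|f_i(t,\xi)|\le C|\xi|^{1-\tau_i},\qquad |g_i(t,\xi)|\le C|\xi|^{1-\tau_i/2}
\qquad(0<|\xi|\le1).
\end{equation}
Thus block $1$ is the fastest. The generator of the uncoupled block $i$, including
$\partial_t$, is $\cL_i$.

An \emph{$L$-solution} is a continuous adapted process satisfying \eqref{sys} on some filtered
probability space, where $\hat f_i,\hat g_i$ are progressively measurable and
\[
|\hat f_i(t)|+|\hat g_i(t)|\le L\|x(t)\|\quad\text{whenever }\|x(t)\|\le1 .
\]
It may be stopped on leaving the unit ball. This covers all weak solutions of systems with
state-dependent couplings of linear growth. Uniqueness is not assumed.

\begin{definition}\label{d:rob}
The origin is \emph{$L$-robustly finite-time stable in probability} if for all
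$R,\varepsilon\in(0,1)$ there is $\delta>0$ such that every $L$-solution with
$\|x(t_0)\|\le\delta$ satisfies
\[
P\{\|x(t)\|<R\text{ for all }t,\text{ and }x(t)=0\text{ for all large }t\}\ge1-\varepsilon .
\]
\end{definition}

\begin{definition}\label{d:index}
A function $V(t,\xi)$, of class $C^{1,2}$ for $0<|\xi|\le1$, has \emph{degree} $p$ if
\[
c|\xi|^p\le V\le C|\xi|^p,\qquad |V_\xi|\le C|\xi|^{p-1},\qquad |V_{\xi\xi}|\le C|\xi|^{p-2}.
\]
For $p>\tau_i$, block $i$ satisfies $\mathbf S(p)$ if some such $V$ has
$\cL_iV\le-c|\xi|^{p-\tau_i}$. It satisfies $\mathbf I(p)$ if some such $V$ has
$\cL_iV\ge c|\xi|^{p-\tau_i}$. Condition $\mathbf I(\infty)$ is void. The block has
\emph{index} $\alpha_i\in(\tau_i,\infty]$ if it satisfies $\mathbf S(p)$ for
$\tau_i<p<\alpha_i$ and $\mathbf I(p)$ for $p>\alpha_i$.
\end{definition}

\begin{remark}
$\mathbf S(p)$ is the usual inequality $\cL_iV\le-cV^\kappa$ with $\kappa=1-\tau_i/p\in(0,1)$,
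without smoothness at the origin. One cannot in general replace $-c$ by a sign-changing gain,
as proposed in Theorem 1 of \cite{ZY}. Indeed, $\dot\xi=\mu(t)\xi^{1/3}$ gives
$|\xi(t)|^{2/3}=|\xi(t_0)|^{2/3}+\frac23\int_{t_0}^t\mu$ while $\xi\neq0$. The origin is
therefore unstable if $\mu>0$ near $t_0$. We do not use that theorem.
\end{remark}

\begin{example}\label{e:radial}
A \emph{radial block} has a scalar noise and the form
\begin{equation}\label{radial}
d\xi=-\mu|\xi|^{-\tau}\xi\,dt+\varsigma|\xi|^{-\tau/2}\xi\,dW_i,\qquad 0<\tau<1 .
\end{equation}
Here $\cL|\xi|^p=p[\varsigma^2(p-1)/2-\mu]|\xi|^{p-\tau}$. The index is
$1+2\mu/\varsigma^2$ when this number exceeds $\tau$, and $\infty$ when $\varsigma=0<\mu$.
Every pair with $0<\tau<1$ and $\alpha>\tau$ occurs.

More generally, let $f,g$ be autonomous, smooth off the origin and homogeneous of the degrees
in \eqref{scale}, with $gg^T$ positive definite off the origin and dimension at least two.
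The elliptic operator $\varphi\mapsto|\xi|^{\tau-p}\cL(|\xi|^p\varphi)$ on the sphere has a
principal eigenvalue $\Lambda(p)$ with a smooth positive eigenfunction. The function $\Lambda$
is convex and $\Lambda(0)=0$; compare \cite{Arn,AK}. If $\Lambda(p)<0$ for some $p>\tau$, the
block has index $\sup\{p:\Lambda(p)<0\}$.
\end{example}

\begin{definition}\label{d:rec}
Let $p_i\in(\tau_i,\infty]$. Put $a_0=b_0=2$ and $s_0=\infty$. At step $k=1,\dots,N$, let $j$
range over $0$ and the indices $1\le j<k$ with $p_j<\infty$, and set
\[
\phi_k=\min_j\frac{\tau_k+b_j}{a_j}.
\]
If $\phi_k\le1$, stop. Otherwise set
\[
e_k=\min_{j:\,a_j>\tau_k}\frac{b_j}{a_j-\tau_k},\qquad s_k=\tau_ke_k,
\]
and, if $p_k<\infty$,
\[
a_k=p_k/\phi_k,\qquad b_k=(p_k-\tau_k)e_k .
\]
The vector $(p_i)$ is \emph{subcritical} if all $\phi_k>1$, and \emph{supercritical} if the
recursion stops with $\phi_k<1$. We use the convention $v^{s_0}=0$.
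\end{definition}

These numbers have an informal meaning. A coupling of size $y$ holds block $k$ near the height
$y^{e_k}$. An excursion of that block to height $z$ releases energy $z^{2\phi_k}$, counting
what it provokes in faster blocks. The block therefore releases energy $\lambda^2$ at rate
$y^{b_k}\lambda^{-a_k}$.

\begin{lemma}\label{l:arith}
Before the recursion stops, the following hold.
\begin{enumerate}
\item[(i)] $1<\phi_k<2$ and $e_k>1$. The sequences $\phi_k$, $e_k$, $s_k$ and $\tau_k/\phi_k$
are nonincreasing.
\item[(ii)] If $j$ attains the minimum defining $e_k$, then $s_j>s_k$.
\item[(iii)] If $p_k<\infty$, then $a_k-b_k<\tau_k/\phi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi_k\le1+\tau_k/2<2$. The inequality $\phi_k>1$ says that $b_j>a_j-\tau_k$ for all
$j$, so $e_k>1$. As $k$ increases, the terms of both minima do not increase and no term is
removed. This gives the first three monotonicity statements. Next,
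$\tau_k/\phi_k=\max_ja_j\tau_k/(\tau_k+b_j)$. At step $k+1$ the old terms do not increase, and
the new one is at most $a_k\tau_k/(\tau_k+b_k)\le a_k\tau_k/p_k=\tau_k/\phi_k$.

For (ii), $s_j=s_k$ would force $j\ge1$, $\tau_j=\tau_k$ and $e_j=e_k$. But $a_j<p_j$ gives
$b_j/(a_j-\tau_j)>e_j$, a contradiction. Part (iii) follows from $b_k>(p_k-\tau_k)/\phi_k$.
\end{proof}

\section{Finite-time stability theorem}

In this section each block satisfies $\mathbf S(p_i)$ with $p_i<\infty$, the vector $(p_i)$ is
subcritical, and $x$ is an $L$-solution. Constants may depend on $L$. One cannot simply add
the Lyapunov functions: for $p_i<2$ the Hessian of $V_i$ is unbounded near $x_i=0$, where the
coupling noise need not vanish. Instead we estimate the energy, adding the blocks from fast to
slow. The first lemma says that a coupling of small energy has little effect on one block.

\begin{lemma}\label{l:one}
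There are $Q>1$, $T_0\ge1$ and $p_i'>p_i$ such that for each $T\ge T_0$ there is
$\epsilon_1\in(0,1]$ with the following property. Let $Qr\le1$, and let
$\sigma\le\theta\le\sigma+2Tr^{\tau_i}$ be stopping times with $|x_i(\sigma)|\le r$ and
$\cE(\sigma,\theta)\le\epsilon_1^2r^2$. Suppose $|x_i|\le Qr$ and $\|x\|\le1$ on
$[\sigma,\theta]$. Then, given $\cF_\sigma$, the event
\[
\{|x_i(\theta)|=Qr\}\cup\{\theta\ge\sigma+Tr^{\tau_i},\ |x_i(\theta)|>r/Q\}
\]
has probability at most $Q^{-p_i'}/4$.
\end{lemma}

\begin{proof}
Omit the index $i$ from the exponents. By \eqref{scale}, $|V_\xi g|^2\le C|\xi|^{2p-\tau}$.
Hence a power $\bar V$ of $V$, with exponent slightly above $1$, verifies $\mathbf S(\bar p)$
for some $\bar p>p$. Take a smooth convex $\chi$ with $\chi=0$ on $[0,1]$ and $\chi(u)=u-2$
for $u\ge3$. Then $u-2\le\chi(u)\le u\chi'(u)\le u$. For $\eta\in(0,1)$ put
$H=(\eta r)^{\bar p}\chi(\bar V/(\eta r)^{\bar p})$. On $|\xi|\le Qr$,
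\[
\cL_iH\le-c(Qr)^{-\tau}H+C(\eta r)^{\bar p-\tau},
\]
with $c,C$ independent of $Q,T,\eta$. Since $H$ vanishes for $|\xi|\le c\eta r$, the coupling
adds at most
\[
C'r^{\bar p}\bigl(r^{-1-\tau/2}\|x\|+r^{-2}\|x\|^2\bigr)
\]
to the drift of $H(t,x_i)$, where $C'=C'(\eta,Q,L)$. By the Cauchy--Schwarz inequality, its
integral over $[\sigma,\theta]$ is at most $C'r^{\bar p}(\sqrt{2T}\epsilon_1+\epsilon_1^2)$.
Given $Q$ and $T$, choose $\eta$ and then $\epsilon_1$ small. It\^o's formula yields
\[
E\bigl[\exp\bigl(c(Qr)^{-\tau}(\theta-\sigma)\bigr)H(\theta,x_i(\theta))\mid\cF_\sigma\bigr]
\le Cr^{\bar p},
\]
with $C$ independent of $Q$ and $T$. If $\exp(cT_0Q^{-\tau})\ge Q^{2\bar p}$ and $\eta Q$ is
small, the integrand is at least $c(Qr)^{\bar p}$ on the event in question. Its probability is
therefore at most $CQ^{-\bar p}$. Take $p'=(p+\bar p)/2$, and $Q$ large enough for all blocks.
\end{proof}

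Fix this $Q$. The numbers $1,Q^{-1},Q^{-2},\dots$ are called \emph{levels}, and sums over
$r,\rho,v$ run over levels. For arguments in $(0,1]$ define $G_0=0$ and
\begin{gather*}
F_m(v,\lambda)=\sum_{j=0}^mv^{b_j}\lambda^{-a_j},\qquad
G_m(v,h)=G_{m-1}(v,h)+F_{m-1}(v,h^{1/\tau_m})+v^{b_m}h^{-p_m/\tau_m},\\
\psi_m(v;\lambda,h)=F_m(v,\lambda)+G_m(v,h).
\end{gather*}
These are finite sums of monomials, increasing in $v$ and nonincreasing in $\lambda,h$.
Multiplying an argument by a constant changes them by a bounded factor. When $m\ge1$ is fixed
we write $\tau,p,p',\phi,e,s$ for $\tau_m,p_m,p_m',\phi_m,e_m,s_m$, and put $q=p-\tau$ and
\[
\Theta(v,r)=r^\tau\psi_{m-1}(v;r,r^\tau),\qquad
\Pi(v,r)=\begin{cases}1,&r<v^e,\\ \Theta(v,r)+(v^e/r)^q,&r\ge v^e.\end{cases}
\]
Note that $\Pi(v,r)\le r^\tau G_m(v,r^\tau)$, with equality for $r\ge v^e$.

\begin{lemma}\label{l:sums}
Let $0<c\le(1-1/e)\min_{j<m}b_j$. Then:
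\begin{enumerate}
\item[(i)] $hG_m(v,h)\le C$ if $v^s\le h$. Also $G_m(v,\lambda^{\tau/\phi})\le CF_m(v,\lambda)$
and $\Theta(r,r)\le Cr^c$.
\item[(ii)] $\rho^q\Pi(v,\rho)\le Cr^q\Pi(v,r)$ for $\rho\le r$.
\item[(iii)] Uniformly over nonnegative combinations $J(\rho)$ of the powers $\rho^{b_j}$,
$j<m$,
\[
\sum_{\rho\le r}\Pi(v,\rho)J(\rho)\le C\bigl[r^cJ(v)\one_{v^e\le r}+\Pi(v,r)J(r)\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We prove the first two bounds by induction on $m$, checking the three terms of $G_m$. In
the first bound we may take $h=v^s$. Then $hG_{m-1}\le C$ because $s_{m-1}\ge s$. The second
term gives $\sum_{j<m}v^{b_j-e(a_j-\tau)}\le C$, and the third gives $1$. In the second bound,
use $\tau/\phi\le\tau_{m-1}/\phi_{m-1}$ for the first term and $\lambda^{1/\phi}\ge\lambda$
for the second. The third equals $v^{b_m}\lambda^{-a_m}$. Finally,
$\Theta(r,r)\le r^c\Theta(r^{1/e},r)\le Cr^c$ by the first bound.

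(ii), (iii) Both claims are immediate if $r<v^e$. Let $r\ge v^e$. The functions
$\rho^q\Pi(v,\rho)$ and $\rho^{-c}\Pi(v,\rho)J(\rho)$ are nondecreasing on $(0,v^e]$. On
$[v^e,r]$ they are sums of monomials, hence convex in $\log\rho$. Each is therefore bounded by
the larger of its values at $v^e$ and $r$. By (i), $\Pi(v,v^e)\le C$. So the values at $v^e$
are at most $Cv^{eq}\le Cr^q\Pi(v,r)$ and $Cv^{-ec}J(v^e)\le CJ(v)$, respectively. This proves
(ii). Multiplying by $\rho^c$ and summing proves (iii).
\end{proof}

An \emph{$m$-frame} consists of bounded stopping times $\sigma\le\sigma'$ and an adapted
right-continuous step process $y$, with values in a finite set of levels, such that
\[
\|x(t)\|\le1,\qquad |x_j(t)|\le y(t)\quad(j>m)\qquad\text{for }\sigma\le t<\sigma'.
\]
Its \emph{mass} at the level $v$ is the expected measure of a thickened level set of $y$:
\[
M(v)=E\operatorname{Leb}\bigl(\{t\in[\sigma,\sigma'):y(t)=v\}+[0,v^{s_m}]\bigr).
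\]
Put $K=\max_ip_i$. For a pair $(\lambda,h)$ define
$z_i=\min\{\lambda^{1/\phi_i},h^{1/\tau_i}\}$. The frame \emph{overflows} for $(\lambda,h)$ if
\[
\cE(\sigma,\sigma')\ge\lambda^2,\qquad\text{or}\qquad
\int_\sigma^{\sigma'}(|x_i|/z_i)^Kdt\ge h\quad\text{for some }i\le m .
\]

\begin{lemma}\label{l:main}
For $0\le m\le N$ there are $\delta_m,c_m,C_m>0$ with the following property. Take an
$m$-frame with $y\le\delta_m$, and a pair with $\lambda^{\tau_m}\le h\le\delta_m$ (no
condition on the pair if $m=0$). Let $\iota>0$, and suppose $|x_i(\sigma)|\le\iota z_i$ for
all $i\le m$ on $\{\sigma<\sigma'\}$. Then
\begin{equation}\label{main}
P\{\text{overflow}\}\le C_m\Bigl[\iota^{c_m}P\{\sigma<\sigma'\}
+\sum_vM(v)\psi_m(v;\lambda,h)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
For $m=0$ we have $\|x\|\le y$, and \eqref{main} is Markov's inequality. Assume the lemma for
$m-1$. Write $z=z_m$ and $P_0=P\{\sigma<\sigma'\}$. We may suppose $P_0>0$ and $\iota\le1/Q$.
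Let $r_*\le z$ be the smallest level that is at least $\iota z$. Take $\delta_m\le\delta_{m-1}$
so small that $Qz\le\delta_{m-1}\le1$. It will be reduced once more in Step 3. Fix $c$ as in
Lemma~\ref{l:sums}, with also $c<\tau$ and $c\le c_{m-1}/2$.

Choose $\iota_0\in(0,1]$ with $C_{m-1}\iota_0^{c_{m-1}}\le1/4$. Then choose
$T\ge\max\{T_0,N(Q/\iota_0)^K\}$, and then $\epsilon_1$ from Lemma~\ref{l:one}. For $i<m$ let
$z_i(r)$ be the thresholds of the pair $(\epsilon_1r,r^\tau)$. This pair is admissible for
$m-1$ when $r\le z$, and $z_i(r/Q)\ge z_i(r)/Q$. Call the state \emph{$r$-quiet} if
$|x_i|\le\iota_0z_i(r)$ for all $i<m$.

\emph{Step 1: a walk on the levels.}
Divide time into epochs, the first of which starts at time $\sigma$ at level $r_*$. An epoch
that starts at time $t'$ at level $r$ ends at the first $t\ge t'$ at which one of the
following holds. Ties are resolved in the order listed.
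\begin{enumerate}
\item[(a)] $y(t)^e>r$.
\item[(b)] $\cE(t',t)=\epsilon_1^2r^2$, or $t=t'+2Tr^\tau$.
\item[(c)] $|x_m(t)|=Qr$.
\item[(d)] $t\ge t'+Tr^\tau$ and the state is $(r/Q)$-quiet.
\end{enumerate}
In case (d) with $|x_m(t)|\le r/Q$, the next epoch has level $r/Q$. In all other cases it has
level $Qr$. Thus $|x_m|\le r$ at the start of every epoch of level $r$. Only moves strictly
before $\sigma'$ are made. Stop at the time $\bar\sigma$ when $\sigma'$ is reached or the level
first exceeds $z$.

Epochs may have length zero. However, the levels visited are bounded below, and each downward
move from $r$ takes time at least $Tr^\tau$. So the number of epochs is bounded. If $R(t)$ is
the current level, then $y^e\le R\le z$ and $|x_m|\le QR$ on $[\sigma,\bar\sigma)$. Hence
\[
y'=\max\{y,QR\}
\]
makes every stochastic subinterval of $[\sigma,\bar\sigma)$ an $(m-1)$-frame.

For $r\le z$, let $n_r$ be the expected number of upward moves from $r$, plus $P_0$ if
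$r<r_*$. Put $w_r=r^\tau n_r$. The expected number of downward moves into $r$ is at most
$n_r$. The expected number of epochs at level $r$ is at most $n_{r/Q}+n_r$.

\emph{Step 2: counting upward moves from $r$.}
By Lemma~\ref{l:one}, types (c) and (d) contribute at most $\frac14Q^{-p'}(n_{r/Q}+n_r)$.

Successive upward moves from $r$ are at least $r^\tau$ apart, since a downward move from $Qr$
lies between them. At a move of type (a) we have $y=v$ with $r^\tau<v^s$. So type (a)
contributes at most $r^{-\tau}\sum_{v^e>r}M(v)$.

For type (b), consider the successive \emph{visits} of the walk to the set of levels at most
$r$. A visit starts at $\sigma$ (if $r\ge r_*$) or at a downward move into $r$. It ends at the
next upward move from $r$, or at $\bar\sigma$. If it ends with a move of type (b), its
$(m-1)$-frame overflows for $(\epsilon_1r,r^\tau)$. This is clear for the first alternative in
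(b). In the second, the state was not $(r/Q)$-quiet for a time $Tr^\tau$, so for some $i<m$
\[
\int(|x_i|/z_i(r))^Kdt\ge(\iota_0/Q)^KTr^\tau/N\ge r^\tau .
\]
We apply the induction hypothesis to each visit and add the bounds.

Visits that start at a downward move start $r$-quiet. Their initial terms add up to at most
$n_r/4$. For the visit that starts at $\sigma$, put
$\gamma_i=\min\{\phi_i,\tau_i/\tau\}\in[1,2]$. We have $z\ge\lambda$, and
$z^\tau\ge z_i^{\tau_i}$ by Lemma~\ref{l:arith}(i). Hence $z_i\le z^{1/\gamma_i}$. Also
$z_i(r)\ge\epsilon_1r^{1/\gamma_i}$. Therefore
\[
|x_i(\sigma)|\le\iota z^{1/\gamma_i}\le r_*^{1/\gamma_i}
\le\epsilon_1^{-1}(r_*/r)^{1/2}z_i(r),
\]
and the initial term of this visit is at most $CP_0(r_*/r)^c$.

The masses of all visits at a level $v$ add up to at most
\begin{equation}\label{mass}
M(v)\one_{v^e\le r}+Cv^\tau(n_{v/Q^2}+n_{v/Q})\one_{v\le Qr}.
\end{equation}
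To see this, use $\{y'=v\}\subset\{y=v\}\cup\{R=v/Q\}$. If $y=v$ during a visit, then
$v^e\le r$, so $v^{s_{m-1}}\le v^s\le r^\tau$. Visits are at least $r^\tau$ apart, so their
thickened sets $\{y=v\}$ do not overlap. This gives the first term. Each epoch at level $v/Q$
has thickened length at most $Cv^\tau$, which gives the second.

Define, for all $r\in(0,1]$,
\[
S(r)=P_0r^\tau(r_*/r)^c+\sum_vM(v)\Pi(v,r).
\]
Add the three contributions and move the multiples of $n_r$, at most $n_r/2$ in total, to the
left. This gives
\begin{equation}\label{lin}
w_r\le Q^{-(p'-\tau)}w_{r/Q}+CS(r)+C\sum_{\rho\le r}w_\rho\Theta(\rho,r)\qquad(r\le z).
\end{equation}

\emph{Step 3: solving \eqref{lin}.}
Lemma~\ref{l:sums}, with $J=\Theta(\cdot,r)$ in part (iii), gives
\begin{equation}\label{Sprop}
\rho^qS(\rho)\le Cr^qS(r)\quad(\rho\le r),\qquad
\sum_{\rho\le r}S(\rho)\Theta(\rho,r)\le Cr^cS(r).
\end{equation}
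For the first term of $S$, both bounds follow directly from $c<\tau$ and
$\Theta(r,r)\le Cr^c$. The number $\Xi=\sup_{r\le z}w_r/S(r)$ is finite, because
$w_r=P_0r^\tau$ for all small $r$. Iterating \eqref{lin} and using $p'-\tau>q$, we obtain
\[
w_r\le C(1+\Xi z^c)\sum_{\rho\le r}(\rho/r)^{p'-\tau}S(\rho)\le C(1+\Xi z^c)S(r).
\]
Reduce $\delta_m$ so that $Cz^c\le1/2$. Then $w_r\le CS(r)$ for all $r\le z$.

\emph{Step 4: conclusion.}
Since $z^\tau=\min\{\lambda^{\tau/\phi},h\}$, Lemma~\ref{l:sums}(i) shows that
\[
z^{-\tau}S(z)\le C\mathcal B,\qquad\text{where }
\mathcal B=\iota^cP_0+\sum_vM(v)\psi_m(v;\lambda,h).
\]
An overflow implies one of three events.

The first is that the walk exceeds $z$. Its probability is at most $n_r$ for the largest level
$r\le z$, hence at most $Cz^{-\tau}S(z)$.

The second is that $\int_\sigma^{\bar\sigma}(|x_m|/z)^Kdt\ge h$. By Markov's inequality,
\eqref{Sprop} and $K>q$, its probability is at most
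$Ch^{-1}\sum_{r\le z}w_r(r/z)^K\le Cz^{-\tau}S(z)$.

The third is that the $(m-1)$-frame $(\sigma,\bar\sigma,y')$ overflows for $(\lambda,h)$. Put
$J=\psi_{m-1}(\cdot\,;\lambda,h)$. By the induction hypothesis, with masses bounded as in
\eqref{mass}, its probability is at most
\[
C\mathcal B+C\sum_{\rho\le z}S(\rho)J(\rho)\le C\mathcal B+CS(z)J(z).
\]
Here we used Lemma~\ref{l:sums}(iii), and $c<\tau$ for the first term of $S$. Finally,
$z^\tau J(z)\le C$. Indeed, $z^\tau F_{m-1}(z,\lambda)\le C$ by $z\le\lambda^{1/\phi}$ and the
definition of $\phi$, while $z^\tau G_{m-1}(z,h)\le\Theta(z,z)$.

All three probabilities are at most $C\mathcal B$. This proves \eqref{main} with $c_m=c$.
\end{proof}

\begin{theorem}\label{t:stab}
Assume \eqref{scale}. Let block $i$ satisfy $\mathbf S(p_i)$, where the $p_i$ are finite and
$(p_i)$ is subcritical. Then the origin is $L$-robustly finite-time stable in probability for
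every $L$.

More precisely, there are $c,C>0$, and for each $R\in(0,1)$ a constant $C_R$, with the
following property. If $\|x(\sigma)\|\le\delta$ at a finite stopping time $\sigma$, then with
conditional probability at least $1-C_R\delta^c$ we have $\|x(t)\|<R$ for all $t\ge\sigma$ and
$x(t)=0$ for all $t\ge\sigma+C\delta^c$.
\end{theorem}

\begin{proof}
We may take $\delta$ small and, by truncation, $\sigma$ bounded. Let $\zeta$ be the first time
after $\sigma$ with $\|x\|=1$, and fix $1<\phi'<\phi_N$. Apply Lemma~\ref{l:main} with
\[
m=N,\quad y\equiv v,\quad h=\delta_N,\quad\lambda=\delta^{\phi'},\quad
\iota=\delta^{1-\phi'/\phi_N}.
\]
Take $\sigma'=\zeta\wedge(\sigma+H)$ on an arbitrary event of $\cF_\sigma$, and
$\sigma'=\sigma$ elsewhere. Let $v\to0$, so that the sum in \eqref{main} vanishes, and then let
$H\to\infty$. We obtain
\begin{equation}\label{energy}
P\{\cE(\sigma,\zeta)>\delta^{2\phi'}\mid\cF_\sigma\}\le C\delta^c .
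\end{equation}

Take a smooth $\chi\ge0$ that vanishes on $[0,R/2]$ and has $\chi(R)=1$. In the unit ball the
drift of $\sum_i\chi(|x_i|)$ is at most $C_R\|x\|^2$. So $\|x\|$ reaches $R$ before the energy
reaches $\delta^2$ with probability at most $C_R\delta^2$. Together with \eqref{energy}, this
shows that outside an event of probability $C_R\delta^c$ we have $\|x\|<R$ forever and
$\cE(\sigma,\infty)\le\delta^{2\phi'}$. In that case $\|x\|\le\delta/2$ at some time before
$\sigma+5\delta^{2\phi'-2}$.

Repeat this with $\delta/2,\delta/4,\dots$. The exceptional probabilities and the waiting times
form geometric series. By continuity, $x$ reaches $0$ within time $C\delta^c$, with the stated
probability. At that hitting time the preceding bound applies for every $\delta>0$ and every
$R$, so $x$ remains at $0$.
\end{proof}

\begin{remark}\label{r:special}
(i) If all $\tau_i$ are equal, every $(p_i)$ is subcritical, by Lemma~\ref{l:arith}(iii).

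(ii) If all $p_i=2$, then $b_k=2$ and $\phi_k=1+\tau_k/2$ at every step, so $(p_i)$ is
subcritical. Concave powers of $V$ show that $\mathbf S(p)$ implies $\mathbf S(2)$ for $p>2$.
Hence Lyapunov functions of degree at least $2$ always suffice.

(iii) Under the hypotheses of Theorem~\ref{t:stab}, a global $L$-solution with
$\liminf_{t\to\infty}\|x(t)\|=0$ a.s.\ has an a.s.\ finite settling time. To see this, apply
the theorem at its entrance times into small balls. Global asymptotic stability thus becomes
global finite-time stability.
\end{remark}

\section{Finite-time instability theorem}

In this section block $i$ satisfies $\mathbf I(p_i)$, with a function $U_i$ if $p_i<\infty$,
and the recursion stops with $\phi_k<1$. Fix $\epsilon>0$, on which constants may depend. We
treat two settings together.

\emph{Switched noise.} Each block is \emph{on} or \emph{off}. When on, it receives the coupling
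$\epsilon\|x\|\mathbf n_i\,dB$. Here $\mathbf n_i$ is a fixed unit vector, and $B$ is a
component of $W$ that enters no $g_j$. When off, it receives nothing. Every mode has continuous
coefficients. Hence weak solutions up to the exit from the unit ball exist, and they can be
selected measurably and concatenated at stopping times \cite[Chapters 6 and 12]{SV}. We make
a.s.\ finitely many switches, so the result is an $\epsilon$-solution.

\emph{Linear noise.} The blocks are radial, as in \eqref{radial}, with $n_i\ge3$ and
$U_i=|\xi|^{p_i}$. The coupling is $\epsilon\,dB\,x$, where $B$ is a square matrix of
independent Wiener processes, independent of the $W_i$. Each block then receives a noise of
covariance $\epsilon^2|x|^2I$. All blocks are always on, and instructions to switch off are
ignored.

Consider a stochastic interval of length $\theta$ and energy $\cE$ on which $\|x\|\le1$. All
estimates below are conditional on the past at its start. If $|x_i|\ge r$ at the start, then
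\begin{equation}\label{stay}
P\{|x_i|\text{ falls to }r/2\}\le Cr^{-\tau_i}E\theta+Cr^{-2}E\cE ,
\end{equation}
and the last term is absent if the block is off. If the block is on and $|x_i|\le r$
throughout, then
\begin{equation}\label{kick}
E\cE\le Cr^2(1+r^{-\tau_i}E\theta).
\end{equation}
Both follow from \eqref{scale} and It\^o's formula. For \eqref{stay}, use a smooth function of
$x_i/r$ that equals $1$ for $|x_i|\le r/2$ and $0$ for $|x_i|\ge r$. For \eqref{kick}, use
$|x_i|^2$.

A \emph{procedure} is an adapted rule for switching and stopping. It is interrupted when
$\|x\|=1$, and it may be interrupted at any other stopping time. An interruption is not counted
as a failure. A procedure with parameter $y$ is run only while $\|x\|\ge y$.

\begin{lemma}\label{l:proc}
Let $1\le i<k$ and $p_i<\infty$. For all sufficiently small $y,z,\lambda$ there are the
following procedures. They switch only blocks $1,\dots,i$, a.s.\ finitely often, and their
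estimates hold however the other blocks are switched.
\begin{itemize}
\item $\mathsf A_i(y,z)$ ends when $|x_i|\ge z$. Its expected duration is at most
$C(z^{p_i}y^{-b_i}+y^{s_i})$.
\item $\mathsf B_i(z,\lambda)$, for $\lambda\le z^{\phi_i}$, starts with $|x_i|\ge z$. It ends
when the energy reaches $\lambda^2$, or fails when $|x_i|$ falls to $z/2$. With
$\omega=(\lambda/z^{\phi_i})^c+z^c$, its expected duration is at most $Cz^{\tau_i}\omega$, and
it fails with probability at most $C\omega$.
\item $\mathsf E_i(y,\lambda)$ ends when the energy reaches $\lambda^2$. Its expected duration
is at most $C(\lambda^{a_i}y^{-b_i}+y^{s_i})$.
\end{itemize}
The last statement also holds for $i=0$.
\end{lemma}

\begin{proof}
$\mathsf E_0$ simply waits, for a time at most $\lambda^2/y^2$. We proceed by induction and
omit the subscript $i$ from the exponents.

\emph{Construction of $\mathsf A_i$.} Let $j$ attain the minimum defining $e$, and put
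$\ell=\eta y^e$. For a constant $K_1$, the expected duration of $\mathsf E_j(y,K_1\ell)$ is at
most $C((K_1\eta)^{a_j}y^s+y^{s_j})$. Since $a_j>\tau$ and $s_j>s$, this is at most
$\ell^\tau$ when $\eta$, and then $y$, are small. Run it with block $i$ on, and interrupt it
when $|x_i|\ge\ell$. By \eqref{kick}, it runs to completion with probability at most
$C/K_1^2$, which is at most $1/2$ if $K_1$ was chosen large. Repeating it brings $|x_i|$ to
$\ell$ in expected time at most $2\ell^\tau$. Call this a \emph{lift}. If $z\le\ell$, one lift
is enough.

Otherwise, choose $c_0\in(0,1)$ so small that every value of $U_i$ on $|\xi|=\ell$ exceeds
every value on $|\xi|=c_0\ell$ by at least $c\ell^p$. After a lift, switch block $i$ off until
$|x_i|\ge z$ or $|x_i|=c_0\ell$. In the second case lift again, and so on. During these free
phases the drift of $U_i$ is at least $c\ell^{p-\tau}$. This is also true under linear noise,
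because $|\xi|^p$ is subharmonic off the origin.

Add the increments of $U_i$ over finitely many free phases and the lifts between them. The sum
is at most $Cz^p$. Taking expectations and passing to the limit gives
\[
c\ell^{p-\tau}E[\text{total free time}]+c\ell^pE[\text{number of intermediate lifts}]\le Cz^p.
\]
There are at most two further lifts, the first and an interrupted last one. The expected total
duration is therefore at most $C\ell^\tau(1+(z/\ell)^p)\le C(y^s+z^py^{-b})$.

\emph{Construction of $\mathsf B_i$.} Now let $j$ attain the minimum defining $\phi$. With
block $i$ off, run $\mathsf E_j(z/2,\lambda)$ until it ends or $|x_i|=z/2$. The expected
duration is at most $Cz^\tau[(\lambda/z^\phi)^{a_j}+z^{s_j-\tau}]$, and $s_j>\tau$. The failure
bound follows from \eqref{stay} and $\lambda^2/z^2\le z^{2(\phi-1)}$.

\emph{Construction of $\mathsf E_i$.} Take $z=(K_2\lambda)^{1/\phi}$, with $K_2$ so large that
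$\mathsf B_i(z,\lambda)$ fails with probability at most $1/2$. Alternate $\mathsf A_i(y,z)$ and
$\mathsf B_i(z,\lambda)$ until the energy reaches $\lambda^2$. The expected number of rounds is
at most two. The duration bound follows, since $z^\tau\le z^py^{-b}+y^s$, as one sees by
comparing $z$ with $y^e$.
\end{proof}

\begin{theorem}\label{t:inst}
Assume \eqref{scale}. Let block $i$ satisfy $\mathbf I(p_i)$, and let $(p_i)$ be supercritical,
with $\phi_k<1$. For every $\epsilon>0$ there is $R>0$ such that the following hold for every
initial state with $x_k\ne0$ and $\|x\|<R$.
\begin{enumerate}
\item[(i)] Some $\epsilon$-solution with no drift coupling reaches $\|x\|=R$ with probability
at least $1/2$.
\item[(ii)] Suppose the blocks are radial, $n_i\ge3$, and each finite $p_i$ exceeds the index
$\alpha_i$. Then every solution with the linear coupling $\epsilon\,dB\,x$ reaches $\|x\|=R$
almost surely.
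\end{enumerate}
\end{theorem}

\begin{proof}
Choose $i<k$ with $a_i-b_i>\tau_k$. Then $i\ge1$. By Lemma~\ref{l:arith},
$\tau_i/\phi_i>\tau_k$ and $s_i>\tau_k$.

(i) Suppose $|x_k|\ge2y$ with $y$ small. Put $\lambda=y^{1-\eta}$ and
$z=y^{(1-2\eta)/\phi_i}$, where $\eta>0$ is so small that
\[
(1-2\eta)a_i-b_i>\tau_k,\qquad(1-2\eta)\tau_i/\phi_i>\tau_k .
\]
With block $k$ off, run $\mathsf A_i(y,z)$, and interrupt it if $|x_k|$ falls to $y$. Its
expected duration is at most $Cy^{\tau_k+c}$. By \eqref{stay}, this interruption has
probability at most $Cy^c$.

Next switch block $k$ on and run $\mathsf B_i(z,\lambda)$, interrupting it when $|x_k|\ge4y$.
It fails with probability at most $Cy^c$, and its expected duration is at most $Cy^{\tau_k}$.
By \eqref{kick}, it reaches the energy $\lambda^2$ with probability at most
$Cy^2/\lambda^2=Cy^{2\eta}$. So, except with probability $Cy^c$, we arrive at $|x_k|\ge4y$ or
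at $\|x\|=1$. Repeat with $2y,4y,\dots$. The probability of never reaching $\|x\|=R$ is at most
$CR^c$, which is at most $1/2$ for small $R$.

(ii) Start with $|x_k|=2y$. Let $\theta$ be the time until $|x_k|$ leaves $(y,4y)$ or
$\|x\|=1$. For a fixed $K_1$, the procedure $\mathsf E_i(y,K_1y)$, interrupted at that time,
has expected duration at most $Cy^{\tau_k+c}$. By \eqref{kick}, it is completed with
probability at most $1/2$ if $K_1$ is large and $y$ is small. Hence
$E\theta\le Cy^{\tau_k+c}$.

The function $|\xi|^{-1}$ is superharmonic because $n_k\ge3$. So the drift of $|x_k|^{-1}$ is
at most $Cy^{-1-\tau_k}$. The probability $\pi$ of exit at $|x_k|=y$ therefore satisfies
\[
\pi+\tfrac14(1-\pi)\le\tfrac12+Cy^c ,
\]
which gives $\pi\le2/5$ for small $y$. The successive doublings and halvings of $|x_k|$ thus
dominate a random walk with upward bias, until $\|x\|$ reaches $R$.
\end{proof}

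\begin{corollary}\label{c:sharp}
Assume \eqref{scale}, and let the blocks have indices $\alpha_i\in(\tau_i,\infty]$. If
$(\alpha_i)$ is subcritical, the origin is $L$-robustly finite-time stable in probability for
every $L$. If $(\alpha_i)$ is supercritical, it is so for no $L>0$. In the latter case, if the
blocks are radial with $n_i\ge3$, the origin is unstable under the linear noise
$\epsilon\,dB\,x$ for every $\epsilon>0$.
\end{corollary}

\begin{proof}
The recursion is continuous in its finite entries; note that
$1/e_k=\max_j(a_j-\tau_k)/b_j$. In the supercritical case, raise the finite entries slightly
and apply Theorem~\ref{t:inst}.

In the subcritical case, lower them slightly. Then replace each infinite entry by a finite
$p_i$ so large that $b_i/a_i=e_i\phi_i(1-\tau_i/p_i)>\max\{e_i,\phi_i\}$. By
Lemma~\ref{l:arith}(i), the added pair $(a_i,b_i)$ attains no later minimum. So
Theorem~\ref{t:stab} applies.
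\end{proof}

\begin{example}
For $N=2$ and $\alpha_1<\infty$ we have $a_1=2\alpha_1/(2+\tau_1)$ and
$b_1=2(\alpha_1-\tau_1)/(2-\tau_1)$. Subcriticality means $\tau_2>a_1-b_1$, which is
\eqref{two}.

Now take three radial blocks with $(\tau_i,\alpha_i)$ equal to $(2/3,1)$, $(1/3,2/5)$ and
$(27/100,\infty)$. The right side of \eqref{two} is $1/4$ for the first block and $46/175$ for
the second. Both are below $27/100$, so every pair of blocks is robust for every $L$. For the
triple, $(a_1,b_1)=(3/4,1/2)$, $\phi_2=10/9$, $e_2=6/5$ and $(a_2,b_2)=(9/25,2/25)$. This gives
$\phi_3=35/36$, so the triple is robust for no $L>0$.
\end{example}

\section{A planar example}

The threshold \eqref{two} is already attained by linear noise in the plane. Consider
\begin{equation}\label{planar}
dx_1=|x_1|^\beta dW_1+\epsilon x_2\,dW_2,\qquad
dx_2=-\sgn(x_2)|x_2|^\nu dt+\epsilon x_1\,dW_3,
\end{equation}
with independent Wiener processes, $1/2<\beta<1$ and $0<\nu<1$. For $\epsilon=0$ both equations
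are finite-time stable. Put
\[
\eta_\beta=\frac1\beta+\frac1{2-\beta}-2=\frac{2(1-\beta)^2}{\beta(2-\beta)} .
\]

\begin{theorem}\label{t:planar}
Let $\epsilon\ne0$. If $1-\nu>\eta_\beta$, the origin of \eqref{planar} is locally finite-time
stable in probability. If $1-\nu<\eta_\beta$, there is $R>0$ such that every solution with
$0<|x(t_0)|<R$ a.s.\ reaches $|x|=R$ before it reaches $0$. In that case there is also a
nonzero weak solution starting at $0$.
\end{theorem}

\begin{proof}
The blocks have $(\tau,\alpha)=(2-2\beta,1)$ and $(1-\nu,\infty)$. If the first is faster, the
right side of \eqref{two} equals $\eta_\beta$. Otherwise the data are subcritical
automatically. So the first claim follows from Corollary~\ref{c:sharp}.

For the second, choose $\gamma$ with $1-\nu<2\gamma<\eta_\beta$, and put $q=4-2\beta>2$. Since
$\beta>1/2$, we have $\gamma<1-2/q$. Let $\cL$ be the generator of \eqref{planar}, and put
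\[
A=|x_1|^{2\beta}+\epsilon^2x_2^2,\qquad Z=|x_1|^q+\frac{q^2x_2^2}{4\epsilon^2}.
\]
The function $Z$ is the usual gauge for an operator of Grushin type. Let $\Lambda_0=\log Z$ and
$\Lambda_\gamma=Z^\gamma/\gamma$. For $s\in\{0,\gamma\}$ write $X=x_1^2Z^{s-1}$ and
$Y=Z^{s-\gamma}$. Direct differentiation gives
\[
(|x_1|^{2\beta}\partial_1^2+\epsilon^2x_1^2\partial_2^2)\Lambda_s=q(1-\beta+sq)X .
\]
Moreover $x_2^2\partial_1^2\Lambda_s\ge-C|x_1|^{2q-4}X$, and the drift contributes at least
$-CZ^{s-(1-\nu)/2}$. Hence, as $x\to0$,
\begin{equation}\label{p1}
2\cL\Lambda_s\ge q(1-\beta)X-o(1)(X+Y).
\end{equation}

Near the axis $x_1=0$ a correction is needed. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to
$1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
D_s=|x_2|^{2(s-\gamma)}\chi(|x_1|^q/x_2^2)\,J,\qquad
J=\int_0^{|x_1|}\frac{|x_1|-u}{u^{2\beta}+\epsilon^2x_2^2}\,du ,
\]
with $D_s=0$ for $x_2=0$. Then $D_s$ is $C^2$ off the origin, and $A\partial_1^2J=1$. On the
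support of the cutoff, $Z$ is comparable to $x_2^2$, and
\[
|\partial_1J|\le C|x_2|^{1/\beta-2},\qquad
|x_1\partial_1J|+\sum_{j=0}^2|x_2^j\partial_2^jJ|\le C|x_2|^{\eta_\beta}.
\]
Thus $|x_2^j\partial_2^jD_s|=o(Z^s)$ for $j\le2$, and the terms of $\cL D_s$ that contain
$\partial_2$ are $o(X+Y)$. The terms of $A\partial_1^2D_s$ in which the cutoff is
differentiated occur only where $|x_1|^q$ is comparable to $Z$. There $A\le C|x_1|^{2\beta}$, so
these terms are $|x_1|^{2\beta-2}o(Z^s)=o(X)$. The remaining term is
$|x_2|^{2(s-\gamma)}\chi$. Therefore
\begin{equation}\label{p2}
2\cL D_s\ge c\chi Y-o(1)(X+Y).
\end{equation}

Where $\chi\ne1$ we have $|x_1|^q>x_2^2$, so $X\ge cZ^{s-1+2/q}\ge cY$. Adding \eqref{p1} and
\eqref{p2}, we find $R>0$ such that $U_s=\Lambda_s+D_s$ satisfies
\[
\cL U_s\ge cZ^{s-\gamma}\qquad(0<|x|\le R).
\]
The function $U_0$ is bounded above, tends to $-\infty$ at the origin, and has $\cL U_0\ge0$.
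By Dynkin's formula, the origin is a.s.\ not reached before $|x|=R$. The function $U_\gamma$ is
bounded and has $\cL U_\gamma\ge c$. So the exit time has expectation at most a constant $t_1$,
independent of the initial state.

Finally, make the coefficients bounded outside the unit ball, and let the initial state tend to
$0$. The laws are tight, and every limit is a weak solution from $0$ because the coefficients
are continuous. The closed event $\{\max_{t_0\le t\le t_0+2t_1}|x(t)|\ge R\}$ keeps probability
at least $1/2$ in the limit. After it leaves the unit ball, continue the solution with the
original coefficients.
\end{proof}

\begin{remark}
For $\beta=2/3$ the threshold is $\nu=3/4$. The instability proof also applies when the drift
in \eqref{planar} is deleted. Hence the Yamada--Watanabe uniqueness theorem \cite{YW} does not
extend to systems in which each diffusion row is H\"older in its own variable and Lipschitz in
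the others, for any H\"older exponent below $1$.
\end{remark}

\section{Conclusions}

Terms of higher order can destroy finite-time stability in probability. For blocks that satisfy
\eqref{scale} and have indices $\alpha_i>\tau_i$, a finite recursion in the exponents decides
whether this happens, unless it stops with $\phi_k=1$. That borderline remains open, as do
blocks that are homogeneous only under weighted dilations. The criterion concerns the worst
coupling of linear growth. We showed that a fixed linear noise attains it for radial blocks of
dimension at least three and for the system \eqref{planar}. Other particular couplings may be
harmless even when the exponents are supercritical.

\begin{thebibliography}{99}\small

\bibitem{BB} Bhat, S. P., \& Bernstein, D. S. (2000). Finite-time stability of continuous
autonomous systems. \emph{SIAM Journal on Control and Optimization}, 38(3), 751--766.

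\bibitem{Ros} Rosier, L. (1992). Homogeneous Lyapunov function for homogeneous continuous
vector field. \emph{Systems \& Control Letters}, 19(6), 467--473.

\bibitem{CJ} Chen, W., \& Jiao, L. C. (2010). Finite-time stability theorem of stochastic
nonlinear systems. \emph{Automatica}, 46(12), 2105--2108.

\bibitem{YKMY} Yin, J., Khoo, S., Man, Z., \& Yu, X. (2011). Finite-time stability and
instability of stochastic nonlinear systems. \emph{Automatica}, 47(12), 2671--2677.

\bibitem{YYK19} Yu, X., Yin, J., \& Khoo, S. (2019). Generalized Lyapunov criteria on
finite-time stability of stochastic nonlinear systems. \emph{Automatica}, 107, 183--189.

\bibitem{YYK21} Yu, X., Yin, J., \& Khoo, S. (2021). New Lyapunov conditions of stochastic
finite-time stability and instability of nonlinear time-varying SDEs. \emph{International
Journal of Control}, 94(6), 1674--1681.

\bibitem{YKM} Yin, J., Khoo, S., \& Man, Z. (2017). Finite-time stability theorems of
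homogeneous stochastic nonlinear systems. \emph{Systems \& Control Letters}, 100, 6--13.

\bibitem{ZLL} Zhao, G. H., Li, J. C., \& Liu, S. J. (2018). Finite-time stabilization of weak
solutions for a class of non-local Lipschitzian stochastic nonlinear systems with inverse
dynamics. \emph{Automatica}, 98, 285--295.

\bibitem{MNGPT} Moldenhauer, R. H., Ne\v{s}i\'c, D., Granzotto, M., Postoyan, R., \& Teel,
A. R. (2026). On robustness, input-to-state stability and backstepping for stochastic
differential equations. arXiv:2607.09127.

\bibitem{ZY} Zhang, W., \& Yao, L. (2022). Improved finite-time stability and instability
theorems for stochastic nonlinear systems. arXiv:2207.11642.

\bibitem{BMP} Burdzy, K., Mueller, C., \& Perkins, E. A. (2010). Nonuniqueness for nonnegative
solutions of parabolic stochastic partial differential equations. \emph{Illinois Journal of
Mathematics}, 54(4), 1481--1507.

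\bibitem{GLMNS} Gomez, A., Lee, J. J., Mueller, C., Neuman, E., \& Salins, M. (2017). On
uniqueness and blowup properties for a class of second order SDEs. \emph{Electronic Journal of
Probability}, 22, paper 72.

\bibitem{BNP} Bergerhausen, M., Nikolaev, P., \& Pr\"omel, D. J. (2026). Non-uniqueness for
McKean--Vlasov SDEs with H\"older diffusion coefficients. arXiv:2610.15017.

\bibitem{Arn} Arnold, L. (1984). A formula connecting sample and moment stability of linear
stochastic systems. \emph{SIAM Journal on Applied Mathematics}, 44(4), 793--802.

\bibitem{AK} Arnold, L., \& Khasminskii, R. Z. (1995). Stability index for nonlinear stochastic
differential equations. \emph{Proceedings of Symposia in Pure Mathematics}, 57, 543--551.

\bibitem{SV} Stroock, D. W., \& Varadhan, S. R. S. (1979). \emph{Multidimensional Diffusion
Processes}. Berlin: Springer.

\bibitem{YW} Yamada, T., \& Watanabe, S. (1971). On the uniqueness of solutions of stochastic
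differential equations. \emph{Journal of Mathematics of Kyoto University}, 11(1), 155--167.

\end{thebibliography}
\end{document}
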